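# Sharp Formulations of Size $S^{1/2+o(1)}$ for Sampled Strongly Log-Concave Probabilistic Constraints in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the number $d\ge2$ of rows of a joint probabilistic constraint, its risk level, and an upper bound on its variables that leaves it strictly feasible. Draw $S$ right-hand sides independently from a distribution with a positive density and a smooth, strongly log-concave distribution function on the relevant box, such as a nondegenerate Gaussian. We show that, with probability tending to one, the convex hull of the feasible set has $S^{(d-1)/3+o(1)}$ vertices and its smallest linear extended formulation has size $S^{\min\{(d-1)/6,\,1/2\}+o(1)}$. The exponent therefore stops growing at four rows. In contrast, for uniform samples and $d\ge3$, sharp formulations in the known multi-row hierarchy have size $\Omega(S^{d/2})$.

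*Keywords:* Mixed Integer Linear Programming, Sharp Formulations, Probabilistic Constraints, Extension Complexity

## 1. Introduction

We study the size of Mixed Integer Linear Programming (MILP) formulations of joint probabilistic constraints that are *sharp*, meaning that their Linear Programming (LP) relaxation projects onto the convex hull of the feasible set [13]. Our scenarios are independent samples, as in sample average approximation [19].

Given $\delta\in(0,1)$ and scenarios $\xi^1,\dots,\xi^S\in\mathbb R^d$, let
$$k:=\lfloor\delta S\rfloor,\qquad V(x):=S-|\{s:\xi^s\le x\}|,\qquad Q:=\{x\in\mathbb R^d:V(x)\le k\}.$$
For nonnegative scenarios, the usual formulation of $Q$ [23] is
$$x\ge(1-z_s)\xi^s\quad\forall s,\qquad \sum_{s=1}^S z_s\le k,\qquad z\in\{0,1\}^S.\tag{1}$$
Many valid inequalities strengthen (1); see [3, 14, 16, 20] and the survey [17]. Sharp formulations can be obtained from a disjunction over the minimal points of $Q$, called *efficient points* [4, 24], but their number can be of order $S^{d-1}$.

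Vielma, Ahmed and Nemhauser [26] connect these approaches through a hierarchy that convexifies several rows of (1) at a time, and they propose overlapping sets of rows as a further strengthening. The last level of their hierarchy is sharp. Like the other general sharp formulations in this literature, its size has an exponent that grows linearly with $d$.

Our main contribution is to show that this growth is unnecessary for sampled data, and to determine the correct exponent. Let the scenarios be independent copies of a random vector $\xi$ with distribution function $F$.

**Assumption A.** There are vectors $\ell'<\ell<b$ such that, with $R:=[\ell,b]$:

1. $\xi$ has a density, which is bounded below by a positive constant on $[\ell',b]$.
2. The restriction of $F$ to $R$ is $C^2$, and the Hessian of $\log F$ is negative definite on $R$.
3. $F(b)>1-\delta$, and $F(x)<1-\delta$ whenever $x\in R$ and $x_j=\ell_j$ for some $j$.

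Let $Q_b:=\{x\in Q:x\le b\}$ and $P:=\operatorname{conv}(Q_b)$. If $\xi\le b$ almost surely, then $\operatorname{conv}(Q)=P+\mathbb R^d_+$. The *size* of a formulation is its number of inequalities, including variable bounds. We write $\operatorname{xc}(P)$ for the least size of a linear system that projects onto $P$.

**Theorem 1.** *Fix $d\ge2$, $\delta$, $b$ and a distribution satisfying Assumption A. There is a constant $C$ such that the following hold with probability tending to one as $S\to\infty$.*

*(i) $P$ has $S^{(d-1)/3+o(1)}$ vertices.*

*(ii) $\operatorname{xc}(P)=S^{\min\{(d-1)/6,\,1/2\}+o(1)}$.*

*(iii) $Q_b$ has a sharp MILP formulation of size at most $\sqrt S\,(\log S)^C$. If $d\ge4$, every sharp MILP formulation of $Q_b$ has size at least $\sqrt S/(\log S)^C$.*

The theorem concerns the convex hull in the $x$ variables, not in the $(x,z)$ variables. The constant $C$ depends on the fixed data, including $d$, and we make no claim about practical solution times.

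**Example 1.** The uniform distribution on a box, used in the experiments of [26], satisfies Assumption A with $b$ the top corner.

A Gaussian with nonsingular covariance $\Omega$ satisfies it for every $b$ with $F(b)>1-\delta$. Only the Hessian condition needs an argument. Let $u^\top\Omega^{-1}u=1$ and $\theta:=u^\top\Omega^{-1}(\xi-\mathbb E\xi)$. Then $F(x+tu)=\mathbb E[\mathbf 1_{\xi\le x}\,e^{-t\theta-t^2/2}]$, so the second derivative of $\log F$ in direction $u$ is $\operatorname{Var}(\theta\mid\xi\le x)-1$. Relative to the standard normal law, the conditional law of $\theta$ has a density that is bounded, nonconstant and log-concave [21]. By Caffarelli's contraction theorem [2], it is the image of the standard normal law under a nondecreasing 1-Lipschitz map. This map is not a translation, so the variance is less than one.

The closest result we know is that of Kwan, Sauermann and Zhao [18]. They show that convex hulls of random points in a ball or on a sphere have extension complexity of the order of the square root of their number of vertices. For $d\ge5$, our bound is polynomially smaller than that square root.

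We borrow several ideas. Reusing variables on distant parts of a boundary appears in [18, 25]. The link between Boolean formulas and nonnegative factorizations comes from [11] (see also [6]), and a square-root saving for arbitrary Boolean functions appears in [12]. The scale $S^{-1/3}$ is familiar from cube-root asymptotics [10, 15]. Counts of nearly optimal points are used to analyze search algorithms in [5, 9]. Our lower bound uses the rounding argument of [7, 22].

Section 2 describes the geometry of a sample and proves part (i). Section 3 constructs the formulation. Section 4 proves the lower bounds and compares the result with the hierarchy of [26].

## 2. Sampled Constraints

Rescale the coordinates so that $R=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm. Throughout, $S$ is large. The letters $C$ and $\kappa$ denote positive constants depending only on the fixed data, and $L$ denotes a quantity of the form $C(\log S)^C$. All three may change between occurrences. Assumption A gives $F\ge\kappa$ and $\kappa\le\partial_jF\le C$ on $R$. Let $\Gamma:=R\cap S^{-1}\mathbb Z^d$.

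Call a sample *regular* if it has the following properties.

**(R1)** No two scenarios agree in any coordinate.

**(R2)** For all $x,y\in R$, we have $|V(x)-S(1-F(x))|\le C\sqrt{S\log S}$ and
$$\big|V(x)-V(y)+S(F(x)-F(y))\big|\le C\big(\sqrt{S\|x-y\|\log S}+\log S\big).$$

**(R3)** For every half-space $\mathcal H$, integer $\tau\in[1,S]$ and index $j$, the $j$-th coordinates of the points $x\in\Gamma\cap\mathcal H$ with $V(x)\le\min_{\Gamma\cap\mathcal H}V+\tau$ are covered by $C\log S$ intervals of length $C\tau^2\log S/S$.

**Proposition 2.** *A sample is regular with probability tending to one.*

*Proof.* (R1) holds almost surely. The difference $V(x)-V(y)$ is a sum of $S$ independent variables in $\{-1,0,1\}$, each nonzero with probability at most $C\|x-y\|$. Bernstein's inequality and a union bound give (R2) on $\Gamma$, and monotonicity extends it to $R$.

For (R3), replace the number of scenarios by a Poisson variable of mean $S$. This variable equals $S$ with probability at least $\kappa/\sqrt S$. There are only polynomially many choices of $\Gamma\cap\mathcal H$, $\tau$ and $j$, so it suffices to bound the failure probability for one choice by an arbitrarily large power of $1/S$.

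Let $\theta:=2\tau+1$. Partition $[0,1]$ into consecutive intervals $I_1,I_2,\dots$, all but the last of length $A\theta^2\log S/S$, where $A$ is a large constant. Let $Z_i$ count the scenarios in the tube
$$\{y:\ y_j\in I_i,\ y_l\le0\text{ for }l\ne j\}.$$
For a full interval, $Z_i$ is Poisson with mean $m\ge\kappa A\theta^2\log S$. For integers $0\le u\le m+m/\theta$,
$$\frac{\mathbb P(Z_i=u+\theta)}{\mathbb P(Z_i=u)}\ge\Big(1+\frac1\theta+\frac\theta m\Big)^{-\theta}\ge e^{-2}.$$
Also $\mathbb P(Z_i>m+m/\theta)\le e^{-m/(3\theta^2)}\le S^{-2}$. Since $e^2/(1+e^2)<0.89$, every integer $u$ satisfies
$$\mathbb P(u\le Z_i<u+\theta)\le0.89\,\mathbb P(Z_i\ge u)+S^{-2}.\tag{2}$$

Let $Y_i$ be the maximum of $-V$ over $\{x\in\Gamma\cap\mathcal H:x_j\in I_i\}$, or $-\infty$ if this set is empty. Condition on all scenarios outside the even tubes. For odd $i$, $Y_i$ is then a constant plus $Z_2+Z_4+\dots+Z_{i-1}$.

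Fix an odd $i_0$ with $Y_{i_0}$ finite. Call a later odd index $i$ a *visit* if $Y_i\ge Y_{i_0}-\tau$, and a *close* visit if also $Y_i\le Y_{i_0}+\tau$. Reveal the even tubes from left to right. Given the past, summing (2) over the possible positions of the next visit shows that it exists and is close with probability at most $0.89+1/S\le0.9$.

Suppose more than $r$ odd intervals contain coordinates of the points in (R3), and let $i_0$ be the first. Then there are at least $r$ visits, and all visits are close. This has probability at most $S\cdot0.9^r$. Take $r=\lceil C\log S\rceil$ and treat the even intervals in the same way. □

Until Section 4 the sample is regular. Let $\Sigma:=\{y\in R:V(y)=k\}$. By (R2), $Q_b\subset R$, and all coordinates of points of $\Sigma$ are at least $\kappa$. By (R1), $V$ changes by unit steps along coordinate lines. Hence every efficient point in $Q_b$ belongs to $\Sigma$. Each of its coordinates is the corresponding coordinate of a scenario $\xi^s\le b$, and (R2) allows at most $C(Sh+\log S)$ such values in a subinterval of $[0,1]$ of length $h$.

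Let $X$ be the vertex set of $P+\mathbb R^d_+$. It consists of efficient points, and $P=(\operatorname{conv}X+\mathbb R^d_+)\cap R$. Every vertex of $P$ is obtained from a point of $X$ by raising some coordinates to one. Thus $P$ has between $|X|$ and $2^d|X|$ vertices.

### 2.1. Nearly Optimal Points

For a nonzero objective $c\ge0$, consider the convex problem $\min\{c\cdot x:x\in R,\ F(x)\ge1-\delta\}$. Its optimality conditions allow us to rescale $c$ so that
$$c=S\nabla F(a)-\mu,\qquad F(a)=1-\delta,\qquad 0\le\mu_j\le CS,\qquad \mu_j(1-a_j)=0,\tag{3}$$
where $a\in R$. We always use this scaling. By Assumption A, some coordinate $i$ satisfies $\kappa\le a_i\le1-\kappa$. We call it the *free* coordinate. It has $\mu_i=0$ and $c_i\ge\kappa S$. Define
$$\sigma(y):=c\cdot y-\min_{x\in P}c\cdot x+V(y)-k,\qquad \Sigma(\tau):=\{y\in\Sigma:\sigma(y)\le\tau\}.$$
On $\Sigma$, the function $\sigma$ is the slack of a valid inequality for $P$, so it is nonnegative there.

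**Proposition 3.** *The following hold for every objective and every $\tau\ge1$.*

*(a) If $y\in R$ is within distance $h$ of a point of $\Sigma$, then $S\|y-a\|^2\le C\sigma(y)+C'(Sh^2+S^{1/3}\log S)$ for constants $C,C'$.*

*(b) $\Sigma(\tau)$ is covered by $L$ cubes of side $L\tau^2/S$.*

*(c) If $y\in\Sigma(\tau)$ and $\mu_j\ge(\sqrt{S\tau}+S^{2/3})\log S$, then $1-y_j\le L(\tau/\mu_j+S/\mu_j^2)$.*

*Proof.* (a) Let $r:=\|y-a\|$. By (R2),
$$\sigma(y)-\sigma(a)=S\big[\nabla F(a)\cdot(y-a)-F(y)+F(a)\big]+\mu\cdot(a-y)+O\big(\sqrt{Sr\log S}+\log S\big).\tag{4}$$
Strong concavity of $\log F$ bounds the bracket below by $\kappa r^2-C(F(y)-F(a))^2$. Moreover, $|F(y)-F(a)|\le C(h+\sqrt{\log S/S})$ and $\mu\cdot(a-y)\ge0$. The error term is at most $\kappa Sr^2/2+CS^{1/3}\log S$ in absolute value.

It remains to bound $\sigma(a)$ below. Moving $a$ by at most $C\sqrt{\log S/S}$ along the free coordinate reaches a point of $\Sigma$. Applying (4) to that point gives $\sigma(a)\ge-CS^{1/3}$.

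(b) We may assume $\tau\le\sqrt S$. Given $y\in\Sigma(\tau)$, lower its free coordinate by $C\tau/S$ and round down to $\Gamma$. The resulting point lies in $\mathcal H:=\{x:c\cdot x<\min_Pc\cdot x\}$ and has $V\le k+C(\tau+\log S)$. Since $V>k$ on $\Gamma\cap\mathcal H$, we can apply (R3) in each coordinate.

(c) By (a), $S\|y-a\|=o(\mu_j)$, and hence $\|y-a\|=o(1)$. Put $u:=1-y_j\le\|y-a\|$. Raise $y_j$ to one, and then lower the free coordinate until $V=k$ again. By (R2), this gives $y'\in\Sigma$ within distance $u':=C(u+\log S/S)$ of $y$. By (3) and (R2),
$$0\le\sigma(y')\le\tau-\mu_ju+o(\mu_j)u'+C\sqrt{Su'\log S}.$$
Thus $\mu_ju\le C(\tau+\log S+\sqrt{Su\log S})$, which implies the claim. □

**Proposition 4.** $|X|=S^{(d-1)/3+o(1)}$.

*Proof.* The hypersurface $\{F=1-\delta\}$ contains $S^{(d-1)/3}/L$ points $a\in R$ at mutual distances at least $S^{-1/3}\log S$. By Proposition 3(a), the objectives $S\nabla F(a)$ have distinct optimal vertices. This proves the lower bound.

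For the upper bound, fix $\varepsilon>0$ and put $\theta:=S^{-\varepsilon}$. Assign to each $x\in X$ an objective for which it is optimal, and let $m_j:=\mu_j+S^{2/3}$. Classify the vertices by the cube containing $a$ in a grid of mesh $\theta S^{-1/3}$, and by the integers $\lfloor\theta^{-1}\log m_j\rfloor$. There are at most $L\theta^{-2d}S^{(d-1)/3}$ classes. Vertices $x,x'$ in one class, with objectives $c,c'$, satisfy
$$|c_j-c'_j|\le C\theta m_j,\qquad |x_j-x'_j|\le LS/m_j^2.$$
The second bound follows from Proposition 3(a) if $m_j\le CS^{2/3}\log S$, and from Proposition 3(c) with $\tau=1$ otherwise.

Suppose a subset of a class lies in a cube of side $h$, and fix a member $x$. Every other member $x'$ satisfies
$$c\cdot(x'-x)\le(c-c')\cdot(x'-x)\le C\theta\sum_jm_j\min\{h,LS/m_j^2\}\le L\theta\sqrt{Sh}.$$
By Proposition 3(b), this subset is covered by $L$ cubes of side $\max\{\theta h,L/S\}$. Start with $h=1$ and repeat $\lceil1/\varepsilon\rceil$ times. A cube of side $L/S$ contains only polylogarithmically many efficient points, so the same is true of each class. Since $\varepsilon$ is arbitrary, the bound follows. □

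## 3. New Formulation

We use the factorization theorem of Yannakakis [28]. The *nonnegative rank* of a matrix is the least inner dimension of a factorization $UW$ with $U,W\ge0$. Suppose affine functions $\varphi=(\varphi_i)$ have such a factorization $(\varphi_i(x))_{i,x}=UW$ on a finite set of points, with inner dimension $r$. Then
$$\{x:\ \varphi(x)=Uy\text{ for some }y\in\mathbb R^r_+\}\tag{5}$$
contains these points and satisfies $\varphi\ge0$. Conversely, the facet–vertex slack matrix of a polytope of positive dimension has nonnegative rank equal to its extension complexity.

**Proposition 5.** *For $n\in\{S,|X|\}$, $\operatorname{xc}(P)$ is at most $\sqrt n$ times a polylogarithmic factor in $S$.*

It suffices to factor the matrix $\sigma(x)$ whose rows are the facet normals of $P+\mathbb R^d_+$ and whose columns are the points of $X$. We then recover $P$ from (5) by taking the upward closure and imposing $x\le b$, which adds $2d$ inequalities.

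By Proposition 3, few boxes of each size contain nearly optimal points for a given objective. A disjunction over all boxes would be too large, so we distinguish boxes only by their addresses modulo a small prime. A point can then be assigned to the wrong box. This happens only if it has already left the nearly optimal boxes at a coarser scale, and the slack gained at that scale will pay for the error.

Two polylogarithmic parameters $M\ge4$ and $\Lambda\ge1$ will be chosen at the end, with $M$ a power of two. The symbol $L$ never depends on them, whereas quantities called *polylogarithmic* may.

For matrices with the same index sets, write $A\preceq B$ if $B-A$ has nonnegative rank at most $\sqrt n$ times a polylogarithmic factor. This relation is transitive and is preserved by sums of polylogarithmically many terms. It can be checked separately on polylogarithmically many classes of rows or columns. If $\beta\in[-1,1]$ depends only on the row or only on the column, then
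$$\pm A\preceq B\quad\Longrightarrow\quad\pm\beta A\preceq B,\tag{6}$$
because $B+\beta A=\frac{1+\beta}2(B+A)+\frac{1-\beta}2(B-A)$.

### 3.1. Tables and Circuits

Let $H$ denote Hamming distance. Call a function $f$ on binary strings of a given length $O(\log S)$ *tame* if $|f|\le L$ and
$$\pm\big(f(q)-f(q')\big)\preceq L\,H(q,q'),$$
where $q'$ indexes rows and $q$ indexes columns. Sums of $L$ tame functions are tame. By (6), so are products of two tame functions.

A *table* is a function from strings of $O(\log S)$ bits to $[-1,1]$ that is nonzero on $O(n)$ strings.

**Proposition 6.** *Consider a circuit with $O(\log S)$ input bits and depth $O(\log\log S)$, whose gates are tables or Boolean gates of fan-in two. Suppose every path contains $O(1)$ tables and all gates other than the output are binary valued. Then its output is tame.*

*Proof.* First suppose that each table has $m$ inputs with $2^m=O(n)$. Split the inputs of a gate $f$ into halves, with values $(u,v)$ on the column and $(u',v')$ on the row. The matrix $2H(u,u')+2H(v,v')\pm(f(u,v)-f(u',v'))$ equals
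$$\big[2H(u,u')\pm(f(u,v)-f(u',v))\big]+\big[2H(v,v')\pm(f(u',v)-f(u',v'))\big].$$
Both brackets are nonnegative. The first has $O(\sqrt n)$ distinct rows and the second has $O(\sqrt n)$ distinct columns. Their sum therefore has nonnegative rank $O(\sqrt n)$.

For a bit $f_i$ entering the gate, $|f_i(q)-f_i(q')|$ equals $f_i(q)-f_i(q')$ up to a sign determined by the row. We can thus substitute the bounds already proved for the entering bits. A gate with $m$ inputs multiplies both the coefficient of $H(q,q')$ and the rank bound by $O(m)$. The product of these factors along a path is at most $L$.

A general table reduces to this case by hashing. Call its nonzero inputs *keys*. A random linear map over $\mathbb F_2$ into a sufficiently large set of $O(n)$ buckets leaves a given key alone in its bucket with probability at least $1/2$. Hence $O(\log S)$ maps suffice to assign every key to a map that isolates it.

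For each map, tables indexed by the bucket return its assigned key, if there is one. Compare this key with the input. A further table, indexed by the bucket and the comparison bit, returns the required value or zero. Combine the results by a disjunction for a binary table, or by a sum at the output. This adds depth $O(\log\log S)$ and a constant number of table layers. □

### 3.2. Cells

Choose powers of two $1=h_0>h_1>\dots>h_T$ with $1/S\le h_T<2/S$ and $M\le h_t/h_{t+1}\le M^2$. Put
$$\eta_t:=Sh_t^2+\sqrt{Sh_t}\quad(t\le T),\qquad \eta_{T+1}:=0.$$
For $t<T$, we have $M^{-4}\le\eta_{t+1}/\eta_t\le M^{-1/2}$.

Round each $\mu_j+1$ up to a power of two $\bar\mu_j$, and fix a constant $C_1\ge1$ with $\bar\mu_j\le C_1S$. There are at most $L$ vectors $\bar\mu$, so we may restrict attention to rows sharing one of them. Let $h_{t,j}$ be the largest power of two not exceeding $\min\{h_t,C_1\eta_t/\bar\mu_j\}$. These lengths are nonincreasing in $t$ and satisfy
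$$h_{0,j}=1,\qquad h_{t,j}\ge1/(2S),\qquad \mu_jh_{t,j}\le C\eta_t.$$

For $t\le T$, the *cells of level $t$* are the half-open dyadic boxes with sides $h_{t,j}$ that partition $(0,1]^d$. Identify each cell with a binary address, obtained by appending a block of bits to the address of its parent. Let $g(q)$ be the lower corner of cell $q$.

A cell of level $T+1$ has one further block. For each $j$, this block gives an index among the $O(\log S)$ scenarios $\xi^s\le b$ whose $j$-th coordinate lies in the $j$-th side of the parent. If all indices are in range, $g(q)$ is the point with the selected coordinates.

Every cell has polylogarithmically many children, and addresses have length $O(\log S)$. Each $x\in X$ determines cells $q_0(x),\dots,q_{T+1}(x)$ with $g(q_{T+1}(x))=x$.

We define *admissible* cells according to the choice of $n$.

- For the choice $n=|X|$, they are the cells $q_t(x)$ with $x\in X$.
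- For the choice $n=S$, a cell of level at most $T$ is admissible if $V\ge k$ at its lower corner and $V\le k$ at its upper corner. A cell of level $T+1$ is admissible if $g(q)$ is defined and belongs to $\Sigma$.

In both cases every $q_t(x)$ is admissible. The closure of an admissible cell of level at most $T$ meets $\Sigma$, and an admissible cell of level $T+1$ has $g(q)\in\Sigma$. Let $\alpha$ be the indicator of admissibility.

For a cell $q$ of level $t\le T$, let $y^0$ be the lower corner of the dyadic cube of side $h_t$ containing it. With $e^j$ the $j$-th unit vector, define
$$G_j(q):=\big(V(y^0)-V(y^0+h_te^j)\big)/h_t.$$
By (R2), all $y,y'$ in the closure of that cube satisfy
$$\|G(q)-S\nabla F(y)\|\le L\eta_t/h_t,\qquad |V(y')-V(y)+G(q)\cdot(y'-y)|\le L\eta_t.\tag{7}$$
For an admissible cell $q$ of level $t+1$ with parent $q^-$, put
$$v(q):=g(q)-g(q^-),\qquad \rho(q):=V(g(q))-V(g(q^-))+G(q^-)\cdot v(q).$$
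If $t<T$, also put $\gamma(q):=G(q)-G(q^-)$. Set $v$, $\rho$ and $\gamma$ to zero on inadmissible cells.

**Proposition 7.** *On cells of level $t+1$, the functions $\alpha$, $v_j/h_{t,j}$, $\rho/\eta_t$ and, for $t<T$, $h_{t+1}\gamma_j/\eta_t$ are tame.*

*Proof.* By (7), all these functions are bounded by $L$. For $n=|X|$, each is $L$ times a table.

Let $n=S$. Each coordinate at which we evaluate $V$ has $O(S)$ possible values, so tables return its rank among the scenario coordinates. We count the scenarios below a point as in a range tree [1]. Split each initial interval of ranks into dyadic intervals, at most one of each length. For each of the $O(\log^dS)$ choices of lengths, every bit of the number of scenarios in the resulting box is a table, since at most $S$ boxes of that shape are nonempty. Adding these counts gives $S-V$.

Iterated addition, multiplication and comparison have Boolean circuits whose depth is logarithmic in their input length [27]. Proposition 6 therefore applies to $\alpha$ and, for $t<T$, to every bit of the positive and negative parts of the dyadic numbers $v_j,\rho,\gamma_j$. After the stated normalization, the bits that can be nonzero have total weight at most $L$. This proves tameness for $t<T$.

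For $t=T$, the function $v_j/h_{T,j}$ is $\alpha$ times a table. The numbers $\alpha(q)(V(g(q))-V(g(q^-)))$ and $h_{T,j}G_j(q^-)$ are bounded by $L$, and are tame by the preceding argument. Since $\eta_T\ge1$, the sum and product rules show that $\rho/\eta_T$ is tame. □

For a given row, declare the root cell *live*. A cell of level $1\le t\le T$ is live if it is admissible, its parent is live, and $\sigma(g(q))\le\Lambda\eta_t$. The root also satisfies this inequality.

**Proposition 8.** *Each row has polylogarithmically many live cells. Every live cell $q$ of level $t$ satisfies*
$$h_{t,j}|c_j-G_j(q)|\le L\sqrt\Lambda\,\eta_t,\qquad \sigma(g(q))\ge-L\sqrt\Lambda\,\eta_t.\tag{8}$$

*Proof.* Both $\sqrt{S\eta_t}$ and $S^{2/3}$ are at most $\eta_t/h_t$. Proposition 3(a) therefore gives
$$S\|g(q)-a\|\le L\sqrt\Lambda\,\eta_t/h_t.\tag{9}$$
Together with (3), (7) and $\mu_jh_{t,j}\le C\eta_t$, this proves the first inequality in (8). By (7), $\sigma$ then varies by at most $L\sqrt\Lambda\eta_t$ on the closure of $q$. That closure meets $\Sigma$, which proves the second inequality. It also shows that the closure meets $\Sigma(\tau)$ for $\tau:=L\Lambda\eta_t$.

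If $h_t\ge S^{-1/3}$, then (9) places all live cells of level $t$ within distance $L\sqrt\Lambda h_t$ of $a$. Otherwise $\eta_t^2\le4Sh_t$, and Proposition 3(b) covers $\Sigma(\tau)$ by $L$ cubes of side $L\Lambda^2h_t$. In either case, the live cells lie in polylogarithmically many cubes of side $h_t$.

It remains to consider coordinates with $h_{t,j}<h_t$. For these, $h_{t,j}\ge\kappa\eta_t/\mu_j$ and $S/\mu_j\le CSh_t/\eta_t\le C\eta_t$. If the hypothesis on $\mu_j$ in Proposition 3(c) holds, all points of $\Sigma(\tau)$ satisfy $1-y_j\le L\Lambda h_{t,j}$. If it fails, then $\mu_j\le L\sqrt\Lambda\eta_t/h_t$, so $h_{t,j}\ge h_t/(L\sqrt\Lambda)$. Each side of a live cell thus has polylogarithmically many possible positions. □

### 3.3. Formulation Strength

Read addresses as integers. For each row, choose a prime $p$ such that, among the live cells and their children, distinct cells of the same level have distinct residues modulo $p$. As in [8], a polylogarithmic prime suffices, because there are polylogarithmically many differences and each has $O(\log S)$ prime divisors. We may restrict attention to rows sharing the same $p$.

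Form a layered graph whose nodes are pairs of a level and a residue, with one outgoing arc for each possible next block of bits. The graph has polylogarithmic size, and its paths from the root correspond to addresses. We use the following standard observation.

**(P)** Suppose each row assigns lengths to the arcs so that every path from the root to a prescribed set of nodes has nonnegative length. Then the matrix of lengths of these paths has polylogarithmic nonnegative rank.

Indeed, take shortest distances from the root as potentials. The length of a path is the sum of its reduced arc lengths and the potential of its last node, all of which are nonnegative.

For a row, a full address and a level $t\le T$, let $\hat q_t$ be the live cell with the same residue as the level-$t$ prefix $q_t$ of the address. Put $\chi_t:=0$ if such a cell exists and $\chi_t:=1$ otherwise. When $\chi_t=0$, let $\hat q_t^+$ be the child of $\hat q_t$ obtained by appending the next block of the address. The choice of $p$ ensures that
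$$\chi_t=\chi_{t+1}=0\quad\Longrightarrow\quad\hat q_{t+1}=\hat q_t^+.\tag{10}$$
In particular, $\chi_0=\dots=\chi_t=0$ implies $\hat q_t=q_t$. Define the matrix
$$E:=\sum_{t=0}^T\eta_t\chi_t\succeq0.$$

For a function $f$ on cells of level $t+1$, write $f_t:=f(q_{t+1}(x))$. Put $\hat f_t:=f(\hat q_t^+)$ if $\chi_t=0$, and $\hat f_t:=0$ otherwise. Thus $\hat f_t$ depends only on the row and one arc.

**Proposition 9.** *If $f$ is tame on cells of level $t+1$, then $\pm\eta_t(f_t-\hat f_t)\preceq LE$.*

*Proof.* Restrict to columns that use a given arc out of level $t$. For rows with $\chi_t=1$, we have $\pm f_t\preceq L\chi_t$.

For the other rows, $\hat q_t^+$ is determined by the row, and tameness gives $\pm(f_t-\hat f_t)\preceq L\,H(q_t,\hat q_t)$. The expression
$$L\sum_{u\le t}\chi_u-H(q_t,\hat q_t)$$
is a sum of arc lengths. By (10), it is nonnegative on every path from the root to the tail of the given arc. Apply (P), and use $\eta_t\le\eta_u$ for $u\le t$. □

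*Proof of Proposition 5.* Let $w_t:=c-G(q_t(x))$. Put $\hat w_t:=c-G(\hat q_t)$ if $\chi_t=0$, and $\hat w_t:=0$ otherwise. Define
$$\Delta_t:=w_t\cdot v_t+\rho_t,\qquad \hat\Delta_t:=\hat w_t\cdot\hat v_t+\hat\rho_t.$$
Then $\Delta_t=\sigma(g(q_{t+1}))-\sigma(g(q_t))$, so
$$\sigma(x)=\sigma(0)+\sum_{t=0}^T\Delta_t.\tag{11}$$
Similarly, $\hat\Delta_t=\sigma(g(\hat q_t^+))-\sigma(g(\hat q_t))$ if $\chi_t=0$ and $\hat q_t^+$ is admissible. In all other cases $\hat\Delta_t=0$.

*Step 1: replacing $\Delta_t$ by $\hat\Delta_t$.* We have $w_0=\hat w_0$. For $u<t\le T$,
$$(w_{u+1}-\hat w_{u+1})-(w_u-\hat w_u)=(\hat\gamma_u-\gamma_u)+(\hat w_u-\hat\gamma_u-\hat w_{u+1}).$$
Take the $j$-th component and multiply by $h_{t,j}\le h_{u+1,j}$. By Propositions 7 and 9, the first term on the right, with either sign, is then $\preceq LE$.

The second term depends only on the row and one arc. By (10), it vanishes if $\chi_u=\chi_{u+1}=0$. By (8) and Proposition 7, its absolute value is therefore at most $L\sqrt\Lambda\eta_u(\chi_u+\chi_{u+1})$, a bound that depends only on the row and the same arc. Using $\eta_u\le M^4\eta_{u+1}$ and summing over $u$ gives
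$$\pm h_{t,j}(w_t-\hat w_t)_j\preceq L\sqrt\Lambda M^4E.$$
Now write
$$\Delta_t-\hat\Delta_t=(w_t-\hat w_t)\cdot v_t+\hat w_t\cdot(v_t-\hat v_t)+(\rho_t-\hat\rho_t).$$
For the first term, use the preceding bound and (6). For the other two, use Propositions 7 and 9, together with (8) and (6) on each class of columns sharing an arc. We obtain
$$\pm\sum_t(\Delta_t-\hat\Delta_t)\preceq L\sqrt\Lambda M^4E.\tag{12}$$

*Step 2: inadmissible cells.* Let $J_t$ indicate that $\chi_t=0$ and $\hat q_t^+$ is inadmissible. Since $\alpha_t=1$ on $X$, we have $J_t+\chi_t=\alpha_t-\hat\alpha_t$. Proposition 9 gives $\eta_tJ_t\preceq LE$. Put $W_t:=\Lambda\eta_{t+1}+L\sqrt\Lambda\eta_t$, with $L$ as in (8). Then
$$\sum_tW_tJ_t\preceq L\big(\Lambda M^{-1/2}+\sqrt\Lambda\big)E.\tag{13}$$

*Step 3: a nonnegative path length.* The expression
$$\Psi:=\sigma(0)+\sum_{t=0}^T(\hat\Delta_t+W_tJ_t)-\frac\Lambda4E$$
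is a sum of arc lengths. We claim that it is nonnegative for every full address, whether or not that address comes from $X$.

Consider a maximal run of levels $u,\dots,u'-1$ on which $\chi_t=0$, where $u'\le T+1$. By (10), the increments on this run telescope, and
$$\sum_{t=u}^{u'-1}(\hat\Delta_t+W_tJ_t)\ge\Lambda\eta_{u'}-\sigma(g(\hat q_u)).$$
To verify the bound, let $q:=\hat q_{u'-1}^+$ and distinguish three cases.

- If $q$ is admissible and $u'\le T$, then it is not live, so $\sigma(g(q))>\Lambda\eta_{u'}$.
- If $q$ is admissible and $u'=T+1$, then $g(q)\in\Sigma$, so $\sigma(g(q))\ge0$.
- If $q$ is inadmissible, then (8) gives $\sigma(g(\hat q_{u'-1}))+W_{u'-1}\ge\Lambda\eta_{u'}$.

The first run starts at the root, so its negative term cancels $\sigma(0)$. The gain $\Lambda\eta_{u'}$ from a run covers two subsequent losses. The levels with $\chi_t=1$ that follow it contribute at most $\Lambda\eta_{u'}/2$ to $\Lambda E/4$. The next run, if any, starts at a live cell of level at least $u'+1$, where $\sigma\le\Lambda\eta_{u'}/2$. This proves the claim, and (P) gives $\Psi\succeq0$.

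Combining (11)–(13),
$$\sigma\succeq\Big(\frac\Lambda4-L\sqrt\Lambda M^4-L\Lambda M^{-1/2}\Big)E.$$
Choose $M$ with $\sqrt M\ge8L$, and then $\Lambda$ with $\sqrt\Lambda\ge8LM^4$. Both can be polylogarithmic, and they give $\sigma\succeq0$. □

**Corollary 10.** *For a regular sample, $Q_b$ has a sharp MILP formulation whose size is $\sqrt S$ times a polylogarithmic factor.*

*Proof.* Take $n=S$ and $\mu=0$, and introduce binary variables $q$ for a full address. For a tame $f$, the inequalities $\pm(y-f(q'))\le L\,H(q,q')$ are affine in $(q,y)$ for each string $q'$. By (5), there is a system of the required size that contains the graph of $f$ and implies all these inequalities. At binary $q$, it forces $y=f(q)$.

Apply this to $\alpha$ and to the functions $\alpha g_j$. The latter are tame because $g_j$ is the sum of $v_j$ and a linear function of the address. The constraints $\alpha(q)=1$ and $\alpha(q)g(q)\le x\le b$ then formulate $Q_b$. Adding the formulation of $x\in P$ from Proposition 5 makes the result sharp. □

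## 4. Lower Bounds

### 4.1. Arbitrary Formulations

**Proposition 11.** *Under Assumption A, with probability tending to one, $\operatorname{xc}(P)\ge S^{\min\{(d-1)/6,\,1/2\}}/L$.*

*Proof.* Fix an integer $1\le r\le\sqrt S$. Following [22], we first divide the regular samples with $\operatorname{xc}(P)\le r$ into at most $\exp(Cr^2\log S)$ classes, within which the hulls are at Hausdorff distance at most $S^{-3}$.

Write the facets of $P$ as $A_i\cdot x\le\beta_i$, with Euclidean unit normals. Factor the slack matrix as $UW$ with inner dimension $r$. Discard zero rows of $W$ and scale the others to have maximum one. All entries of the vectors $(A_i,U_i,\beta_i)$ are then at most $\sqrt d$ in absolute value. Choose among these vectors a basis of their span with maximum volume. By Cramer's rule, each of them is a combination of the basis vectors with coefficients in $[-1,1]$.

Round the basis entries to multiples of $S^{-5}$. The rounded basis defines the class. It also determines the set $\tilde P$ of those $x\in R$ for which some $y\in[0,1]^r$ satisfies the rounded equations $A_i\cdot x+U_i\cdot y=\beta_i$ to within $(d+r+1)S^{-5}$. We have $P\subset\tilde P$, and points of $\tilde P$ violate each facet inequality by at most $CS^{-4}$. By (R2), $P$ contains a fixed cube with top corner $b$. Hence $\tilde P$ lies within distance $CS^{-4}$ of $P$, as required.

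Next we bound the probability of one class. Fix a sample in it, with hull $P_0$, and put
$$h:=S^{-\min\{1/3,\,1/(d-1)\}}\log^3S.$$
Part of the hypersurface $\{F=1-\delta\}$ is a graph over an open subset of the first $d-1$ coordinates. Choose on it $N\ge\kappa h^{-(d-1)}$ points $a^1,\dots,a^N$ whose projections are more than $(d+2)h$ apart.

Let $y^i$ be a vertex of $P_0$ minimizing the concave function $\psi_i(x):=S\nabla F(a^i)\cdot x-\|x\|_2^2$. It also minimizes the strictly positive linear objective $c^i:=\nabla\psi_i(y^i)$, so it is efficient. Its slack for the objective $S\nabla F(a^i)$ is at most $d$. Proposition 3(a) gives $\|y^i-a^i\|\le h$.

For any sample in the class, let $x^i$ be a vertex of its hull minimizing $c^i$. Closeness of the hulls gives $c^i\cdot(x^i-y^i)\le CS^{-2}$ and $\psi_i(x^i)\ge\psi_i(y^i)-CS^{-2}$. Since
$$\psi_i(x^i)-\psi_i(y^i)=c^i\cdot(x^i-y^i)-\|x^i-y^i\|_2^2,$$
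we obtain $\|x^i-y^i\|\le C/S$. As $V(x^i)=k$, (R2) shows that every sample in the class satisfies
$$|V(y^i)-k|\le C\log S\qquad(i=1,\dots,N).\tag{14}$$

The points $y^i$ are fixed for the class. Order them by increasing sum of their first $d-1$ coordinates, and let
$$B_i:=\prod_{j<d}(y^i_j-h,\,y^i_j]\times(-\infty,0].$$
This box lies below $y^i$. None of its points lies below an earlier $y^{i'}$, since the projections of $y^i$ and $y^{i'}$ would then be within distance $dh$.

In the Poisson model, the number of scenarios in $B_i$ has mean at least $\kappa Sh^{d-1}\ge\kappa\log^3S$. Condition on all scenarios outside $B_i$, which determine the earlier conditions in (14). A Poisson variable of mean $m$ has atoms of size at most $C/\sqrt m$, so the $i$-th condition has conditional probability at most $1/2$. Thus (14) has probability at most $2^{-N}$ in the Poisson model, and at most $C\sqrt S\,2^{-N}$ for $S$ scenarios.

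Summing over the classes,
$$\mathbb P(\operatorname{xc}(P)\le r)\le o(1)+C\sqrt S\,\exp(Cr^2\log S)\,2^{-N}.$$
This tends to zero for $r=\lfloor\kappa\sqrt{N/\log S}\rfloor$ with $\kappa$ small. □

*Proof of Theorem 1.* Part (i) follows from Propositions 2 and 4. Part (ii) follows from Propositions 4, 5 and 11. The LP relaxation of a sharp formulation of $Q_b$ is an extended formulation of $P$, so Corollary 10 and Proposition 11 give part (iii). □

### 4.2. Multi-Row Formulations

We return to the original coordinates. For $D\subset\{1,\dots,d\}$, let $Q^D$ be the set of $(x_D,z)$ satisfying (1) with only the rows in $D$. For a family $\mathcal D$ covering the rows, the LP relaxation of the stronger formulation in [26] projects onto
$$\{(x,z):(x_D,z)\in\operatorname{conv}(Q^D)\text{ for all }D\in\mathcal D\}$$
[26, Proposition 5]. Both formulations in [26] have a variable for every $D\in\mathcal D$ and every $g\in\mathbb R^D$ that violates at most $k$ scenarios and violates more whenever it is lowered.

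**Proposition 12.** *Fix $d\ge3$ and $\delta$, and let $\xi$ be uniform on $[0,1]^d$. With probability tending to one, every sharp formulation in this hierarchy, with or without overlaps, has a set of at least $d/2$ rows and has $\Omega(S^{d/2})$ variables.*

*Proof.* Let $t:=(1-\delta)^{1/d}$ and fix a small $\varepsilon>0$. Put $x^\pm:=t(1\pm\varepsilon)\mathbf 1$ and $\lambda:=(1-\varepsilon/d)/2$. Let $z^\pm$ indicate the scenarios violated by $x^\pm$, and set
$$(x,z):=\lambda(x^+,z^+)+(1-\lambda)(x^-,z^-).$$
Then $\sum_jx_j=t(d-\varepsilon^2)$. Uniform convergence of the empirical distribution function and the arithmetic–geometric mean inequality give $\sum_jy_j\ge td-o(1)$ on $Q$. Hence $x\notin\operatorname{conv}(Q)$. On the other hand,
$$\frac1S\sum_sz_s\longrightarrow1-(1-\delta)\Big(1+\Big(\tbinom d2-1\Big)\varepsilon^2+O(\varepsilon^3)\Big)<\delta.$$

Let $K$ be the set of scenarios satisfied by $x^+$ but not by $x^-$, and let $K_D\subset K$ consist of those violated by $x^-_D$. If $|D|<d/2$, then $|K_D|/|K|$ converges to $|D|/d+O(\varepsilon)<\lambda$. Define $\zeta^\pm:=z$ outside $K$, and $\zeta^+:=0$, $\zeta^-:=1$ on $K_D$. On $K\setminus K_D$, put
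$$\zeta^+:=\frac{(1-\lambda)|K|}{|K|-|K_D|},\qquad \zeta^-:=\frac{(1-\lambda)|K|-|K_D|}{|K|-|K_D|}.$$
These vectors lie in $[0,1]^S$, have the same sum as $z$, and equal one on the scenarios violated by $x^\pm_D$. Integrality of the cardinality polytope gives $(x_D^\pm,\zeta^\pm)\in\operatorname{conv}(Q^D)$. Since $z=\lambda\zeta^++(1-\lambda)\zeta^-$, also $(x_D,z)\in\operatorname{conv}(Q^D)$. A sharp formulation must therefore use some $D$ with $|D|\ge d/2$.

For each $j\in D$, there are $\Omega(S)$ scenarios that exceed $1-\delta/(2d)$ in coordinate $j$ only. Taking $g_j$ from one such scenario for each $j$ gives $\Omega(S^{|D|})$ points $g$, each with its own variable. □

## 5. Future Work

The logarithmic factors in Theorem 1 are large and depend on $d$. It is open whether $O(\sqrt S)$ inequalities suffice, and how quickly $d$ may grow with $S$ before the size ceases to be nearly linear. We also do not know whether the curvature assumption can be removed for smooth distributions. Finally, disjunctions over residues involve every row while having few terms, and it would be useful to test whether a small number of them strengthens existing formulations in practice.
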